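\documentclass[twoside]{article}
\usepackage[a4paper]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\D}{\mathbb{D}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\Oo}{\mathcal{O}}

\begin{document}

\title{Closed-form solutions to Brownian unicycle dynamics:\\ a complete classification for analytic speeds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
All the moments of a unicycle subject to Brownian noises are known for arbitrary linear and angular speed. This paper determines when they can be summed. We follow a point fixed on the vehicle, and we assume that the ratio between the angular and the linear speed is an analytic function of the travelled distance $s$. Suppose that the commanded motion is straight, that the noise intensities satisfy $K_rK_\theta=4/(2j+1)^2$ for an integer $j\ge0$, and that the point lies at distance $\sqrt{K_r/K_\theta}$ ahead of the axle. Then its characteristic function is given by the exponential of a matrix of size $2j+1$. In every other case with $K_\theta>0$, and for almost every wave vector, the characteristic function satisfies no algebraic differential equation in $s$, even if arbitrary functions analytic at $s=0$ are allowed as coefficients. The classification is obtained in any dimension, for arbitrary analytic linear and angular velocities, any constant translational noise and an independent isotropic rotational noise. In this larger class the solvable cases allow arbitrary steering. They are also exactly the cases where finitely many continuous statistics of the initial orientation determine the distribution of the displacement. In the plane they give an exact heading filter of dimension $2j$ for exact position fixes. We also show that the radial characteristic function of the Kratky--Porod chain has no closed form in the above sense, for almost every wave number.
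\end{abstract}
{\bf Keywords:} Brownian motion, Unicycle, Fokker--Planck equation, Exact moment closure, Differential transcendence, Localization.

\tableofcontents

\section{Introduction}

A body that advances along its own axis, while the axis diffuses, appears in several fields. It is the standard model of dead reckoning for a wheeled robot \cite{Zho03,Long12}, of an active Brownian particle \cite{Kur16}, of a semiflexible polymer \cite{Kra49} and of a random contour in computer vision \cite{Mum94}. In all of them the basic unknown is the probability distribution of the position.

For constant speeds this distribution has exact representations by infinite objects. These include infinite matrices coming from the Fourier transform on the motion group \cite{Zho03}, series of Mathieu or spheroidal functions \cite{Dui08,Kur16}, and continued fractions \cite{Spa05}. Finite formulas, such as the Gaussian in exponential coordinates \cite{Long12}, are approximations. For arbitrary time-dependent speeds, Martinelli \cite{Mar15} expressed every moment of the unicycle as a sum of multiple integrals along the deterministic trajectory. The number and the dimension of these integrals grow with the order of the moment. Hence the question remains whether the distribution itself has a finite description. The question matters for localization, where exact finite filters are rare \cite{Ben81,Dau86,Haz83}.

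In this paper we answer it for all analytic speeds, taking as the unknown the characteristic function of an arbitrary point fixed on the vehicle. Section \ref{SecModel} gives the model, in any dimension, and the meaning of \emph{closed form}. Section \ref{SecPdf} proves the classification (theorem \ref{ThmMain}). A closed form exists if and only if the noise at the chosen point is isotropic and the commanded velocity of that point takes one of a discrete set of values. The reference point used in \cite{Mar15} never qualifies. Section \ref{SecAppl} gives explicit distributions and exact filters in the solvable cases, and treats the distance from the starting point. Conclusions are in section \ref{SecConclusion}, and three lemmas are proved in the appendices.

The algebra behind the planar solvable cases without steering is classical. The Fourier transform then leads to the Whittaker--Hill operator, which has a finite invariant block, after an exponential substitution, when one of its parameters is an integer \cite{Mag66,Tur88,Hem10}. What we add on this side is that the substitution amounts to a rigid shift of the observed point, the same for all wave vectors. It therefore closes the Fokker--Planck equation itself, it survives position measurements, and it extends to any dimension and to steering.

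The main work is the converse. We are not aware of an earlier proof that closed forms do not exist for these models, even at constant speed. Algebraic differential equations are a classical test for closed forms \cite{Rub89}. They were used by Ostrowski for Dirichlet series \cite{Ost20}, and in \cite{Bou21} to classify reflected Brownian motions in a wedge. With time-dependent speeds there is no Dirichlet series to work with. We continue the dynamics to imaginary values of the curve length, where it becomes invertible. A closed form would allow us to go slightly further and run the diffusion backwards, and we show that this is possible only in the solvable cases.

\section{Stochastic motion model}\label{SecModel}

In terms of the deterministic curve length $s$, the Brownian unicycle of \cite{Mar15} is
\begin{equation}\label{EqUnicycle}
\left[
\begin{array}{l}
dx=\cos\theta~[ds+K_r^{1/2}dw^r]\\
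dy=\sin\theta~[ds+K_r^{1/2}dw^r]\\
d\theta=\mu(s)\,ds+K_\theta^{1/2}dw^\theta
\end{array}\right.
\end{equation}
where $\mu$ is the ratio between the angular and the linear speed and $w^r,w^\theta$ are independent Wiener processes. We always assume $K_r\ge0$ and $K\equiv K_\theta>0$.

Our arguments apply to a rigid body in any dimension $d\ge2$, with position $r\in\mathbb R^d$ and orientation $R\in SO(d)$:
\begin{equation}\label{EqBody}
\left[
\begin{array}{l}
dr=R~[v(s)\,ds+dW]\\
dR=R~[\Omega(s)\,ds+K^{1/2}\circ dB]
\end{array}\right.
\end{equation}
where:
\begin{itemize}
\item the vector $v(s)$ and the antisymmetric matrix $\Omega(s)$ are the commanded linear and angular velocities in the body frame;
\item $W$ is a Wiener process in $\mathbb R^d$ with covariance $Qs$, for a constant positive semidefinite matrix $Q$;
\item $B$ is an antisymmetric matrix whose entries above the diagonal are independent standard Wiener processes, independent of $W$, and $\circ$ denotes the Stratonovich differential;
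\item $r(0)=0$ and, unless otherwise stated, $R(0)=I$.
\end{itemize}

Equation (\ref{EqUnicycle}) is the case $d=2$, $v=e_1$, $\Omega=\mu J$, $Q=K_re_1e_1^T$, with $J$ the rotation by $\pi/2$. If $s$ is read as time and $v=v_1(s)e_1$, we obtain a differential drive with equal independent noises on the wheels \cite{Zho03}. The anisotropic active particle of \cite{Kur16} has $\Omega=0$, constant $v$ along $e_1$, $K=2D_{\rm rot}$ and $Q=2D_\perp I+2(D_\parallel-D_\perp)e_1e_1^T$. The Kratky--Porod chain has $v=e_1$, $\Omega=0$ and $Q=0$.

We follow the point with fixed coordinates $a\in\mathbb R^d$ in the body frame, and we call it the \emph{marker}. Its displacement and its characteristic function are
\[
Y(s)\equiv r(s)+R(s)a-R(0)a,\qquad \varphi(k,s)\equiv\left<e^{ik\cdot Y(s)}\right>\quad(R(0)=I).
\]
For $R(0)=R_0$ the characteristic function is $\varphi(R_0^Tk,s)$. For $a=0$, $\varphi$ is the generating function of the position moments computed in \cite{Mar15}.

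Let $\Oo$ be the ring of germs of complex-valued functions analytic at $s=0$. We say that a function $f$, analytic for small $s>0$, has a \emph{closed form} if there is a nonzero polynomial $P\in\Oo[y_0,\dots,y_n]$ such that
\begin{equation}\label{EqADE}
P\big(s;f(s),f'(s),\dots,f^{(n)}(s)\big)=0\qquad\mbox{for all small }s>0 .
\end{equation}
This definition is generous, which makes a negative answer strong. The class contains the elementary, Bessel, hypergeometric, elliptic and theta functions. For analytic speeds it contains the deterministic trajectory and each of the multiple integrals in \cite{Mar15}. By the usual count of transcendence degrees (see \cite{Rub89}), it is stable under arithmetic operations, under substitution into the special functions just listed, under primitives, and under solving algebraic differential equations.

\section{Computation of the probability distribution}\label{SecPdf}

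By It\^o's formula, the drift of the marker and the covariance of its noise, in the body frame, are
\begin{equation}\label{EqCS}
c(s)\equiv v(s)+\Omega(s)a-\frac{d-1}{2}Ka,\qquad \Sigma\equiv Q+K\big(|a|^2I-aa^T\big).
\end{equation}
These two quantities decide whether the distribution can be computed.

\begin{theorem}\label{ThmMain}
In (\ref{EqBody}), let $K>0$ and let $v$ and $\Omega$ be real-analytic on an open interval containing $0$. For any marker $a$, the following are equivalent.
\begin{enumerate}
\item[(i)] There are a number $\sigma\ge0$ and an integer $j\ge0$ such that
\begin{equation}\label{EqCondition}
\Sigma=\sigma I,\qquad v(s)+\Omega(s)a=\Big(j+\frac{d-1}{2}\Big)Ka\quad\mbox{for all }s .
\end{equation}
\item[(ii)] For small $s>0$, the distribution $p(y;s)$ of $Y(s)$ satisfies a nontrivial equation of finite order $\sum b_{m\alpha}(s)\,\partial_s^m\partial_y^\alpha p=0$, with $b_{m\alpha}\in\Oo$.
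\item[(iii)] The set of $k\in\mathbb R^d$ for which $\varphi(k,\cdot)$ has a closed form is not a Lebesgue null set.
\item[(iv)] There are an integer $N$ and a weakly continuous map $\mathcal S$, from the probability measures on $SO(d)$ to $\mathbb R^N$, with the following property. If $R(0)$ has law $\pi$ and is independent of the noises, then the laws of $Y(s)$, $s\ge0$, depend on $\pi$ only through $\mathcal S(\pi)$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{CorUnicycle}
For the unicycle (\ref{EqUnicycle}) with analytic $\mu$, these properties hold if and only if
\begin{equation}\label{EqQuantized}
\mu\equiv0,\qquad a=\sqrt{K_r/K_\theta}~e_1,\qquad K_rK_\theta=\frac{4}{(2j+1)^2}\quad\mbox{for an integer }j\ge0 .
\end{equation}
In particular, whatever the analytic steering and the noise intensities, the characteristic function of $(x(s),y(s))$ has no closed form for almost every $k$.
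\end{corollary}

\begin{proof}
$\Sigma$ is scalar if and only if $a_1a_2=0$ and $K(a_1^2-a_2^2)=K_r$, that is, $a_2=0$ and $Ka_1^2=K_r$. The second condition in (\ref{EqCondition}) then reads $1=(j+\frac12)Ka_1$ and $\mu a_1=0$.
\end{proof}

Before proving the theorem we note three further consequences.
\begin{itemize}
\item When the noise is given per unit time, (\ref{EqCondition}) selects speeds. Every differential drive with $K_r>0$ has a solvable marker when it goes straight at speed $(j+\frac12)\sqrt{K_rK_\theta}$. Every active particle with $D_\parallel>D_\perp$ has one at speed $(2j+d-1)\sqrt{(D_\parallel-D_\perp)D_{\rm rot}}$.
\item In (\ref{EqCondition}) the function $\Omega(s)$ is arbitrary, provided that the commanded rotation pivots about the marker. For the unicycle this would require a lateral velocity of the axle, which explains why only $\mu\equiv0$ survives.
\item A holonomic distribution in the variables $(y,s)$ is annihilated by a nonzero operator with polynomial coefficients that do not contain $y$ \cite{Zei90}. Hence $p$ is not holonomic when (\ref{EqCondition}) fails.
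\end{itemize}

\subsection{The characteristic function}

Let $\Sp$ be the unit sphere of $\mathbb R^d$ with its normalized measure. We denote by $\nabla$ and $\Delta$ its gradient and Laplacian, and we set $A\equiv\frac K2\Delta$. The projection onto the spherical harmonics of degree $n$ is $\Pi_n$, so that $A\Pi_n=-\frac K2n(n+d-2)\Pi_n$. The space $\Pol_n$ of polynomials of degree at most $n$ on $\Sp$ is spanned by the harmonics of degree at most $n$. We write $\|\cdot\|$ for the norm of $L^2(\Sp)$. The dot product is bilinear, also for complex vectors.

The deterministic orientation $\overline R$ solves $\overline R'=\overline R\,\Omega$, $\overline R(0)=I$. A tilde denotes transport by $\overline R(s)$: $\tilde a=\overline Ra$, $\tilde Q=\overline RQ\overline R^T$, and so on. Write $k=\kappa\nu$ with $\kappa\in\mathbb R$ and $\nu\in\Sp$.

The process $\int\overline R\,dB\,\overline R^T$ has the same law as $B$. Hence $R\overline R^T$ solves the second equation in (\ref{EqBody}) with $\Omega=0$, and $u_s\equiv\overline RR^T\nu$ is a Brownian motion on $\Sp$ with generator $A$, started at $\nu$. Given the orientations, $k\cdot r(s)$ is Gaussian, with mean $\kappa\int_0^s\tilde v\cdot u_t\,dt$ and variance $\kappa^2\int_0^su_t\cdot\tilde Qu_t\,dt$. We define
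\[
V_s(u)\equiv i\kappa\,\tilde v(s)\cdot u-\frac{\kappa^2}{2}\,u\cdot\tilde Q(s)u,\qquad
\psi_s(u)\equiv e^{i\kappa\,\tilde a(s)\cdot u},
\]
\[
[U(t,s)f](u)\equiv\Big<e^{\int_t^sV_{t'}(u_{t'})dt'}f(u_s)~\Big|~u_t=u\Big>,
\]
and we obtain
\begin{equation}\label{EqFK}
\varphi(\kappa\nu,s)=\frac{[\Phi(s)](\nu)}{\psi_0(\nu)},\qquad \Phi(s)\equiv U(0,s)\psi_s .
\end{equation}

We need these objects for complex $s$. Let $\D$ be a disc centered at $0$ such that $v$ and $\Omega$ are holomorphic near its closure. Then $\overline R$ is holomorphic there too, and $\overline R^T\overline R=I$. We denote by $\D_+$, $\D_0$ and $\D_-$ the parts of $\D$ where $\Re s$ is positive, zero and negative. For $\rho\ge1$, let $X_\rho$ be the space with norm $\|f\|_\rho^2=\sum_n\rho^{2n}\|\Pi_nf\|^2$, and let $X_\infty=\bigcap_\rho X_\rho$. We have $X_1=L^2$. Since
\begin{equation}\label{EqSup}
\sup_{\Sp}|\Pi_nf|\le C(1+n)^{d/2}\|\Pi_nf\|,
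\end{equation}
evaluation at a point is continuous on $X_\rho$ for $\rho>1$. The next lemma is proved in appendix \ref{AppU}.

\begin{lemma}\label{LemU}
Let $\kappa\in\mathbb C$. The propagator $U(t,s)$ extends to all $t,s\in\D$ with $\Re t\le\Re s$. On each $X_\rho$ it is strongly continuous in $(t,s)$, holomorphic for $\Re t<\Re s$, entire in $\kappa$, and uniformly bounded for bounded $\kappa$. Moreover:
\begin{enumerate}
\item[(a)] for $f\in X_\infty$ and $\Re t<\Re s$, we have $\partial_tUf=-(A+V_t)Uf$ and $\partial_sUf=U(A+V_s)f$;
\item[(b)] $U(s,0)U(0,s)$ is the identity for $s\in\D_0$.
\end{enumerate}
The functions $s\mapsto\psi_s^{\pm1}$ are holomorphic in $\D$ as multiplication operators on each $X_\rho$.
\end{lemma}

We now move the factor $\psi_s$ through the generator. We have $\partial_s\psi_s=i\kappa(\overline R\Omega a\cdot u)\psi_s$ and
\[
\nabla\psi_s=i\kappa\,[\tilde a-(\tilde a\cdot u)u]\,\psi_s,\qquad
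\Delta\psi_s=-\big[i\kappa(d-1)\,\tilde a\cdot u+\kappa^2\big(|a|^2-(\tilde a\cdot u)^2\big)\big]\psi_s .
\]
Therefore $(\partial_s+A+V_s)(\psi_sh)=\psi_s(\partial_s+\M_s)h$, where
\begin{equation}\label{EqM}
\M_sh\equiv Ah+i\kappa\big[(\tilde c\cdot u)h+K\,\tilde a\cdot\nabla h\big]-\frac{\kappa^2}{2}(u\cdot\tilde\Sigma u)h .
\end{equation}
By lemma \ref{LemU}(a), in $\D_+$ we have
\begin{equation}\label{EqDer}
\Phi^{(m)}(s)=U(0,s)\,[\psi_s\,g_m(s)],\qquad g_m(s)\equiv(\partial_s+\M_s)^m1 .
\end{equation}
Each $g_m$ is a polynomial in $u$ and $\kappa$, with coefficients holomorphic in $\D$. Hence \emph{all the derivatives of $\Phi$, and of $\varphi(k,\cdot)$, extend continuously to $\D_+\cup\D_0$}.

It remains to see how $\M_s$ acts on degrees. In general, $\M_s$ and its derivatives in $s$ map $\Pol_n$ into $\Pol_{n+2}$, and
\begin{equation}\label{EqTop2}
\M_sg+\frac{\kappa^2}{2}(u\cdot\tilde\Sigma u)g\in\Pol_{n+1}\qquad(g\in\Pol_n).
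\end{equation}
If $\Sigma$ is scalar, they map $\Pol_n$ into $\Pol_{n+1}$. For a homogeneous polynomial $g$ of degree $n$, Euler's identity gives $\tilde a\cdot\nabla g=\sum_i\tilde a_i\partial_ig-n(\tilde a\cdot u)g$. So, for scalar $\Sigma$,
\begin{equation}\label{EqTop1}
\M_sg-i\kappa\big[(\tilde c-nK\tilde a)\cdot u\big]g\in\Pol_n\qquad(g\in\Pol_n).
\end{equation}

\subsection{The solvable cases}

Assume (i), which says that $\Sigma$ is scalar and $c=jKa$. By (\ref{EqTop1}), $\M_s$ maps $\Pol_j$ into itself. Let $h(t)\in\Pol_j$ solve $h'=-\M_th$ with $h(s)=1$. By lemma \ref{LemU}(a), $U(0,t)[\psi_th(t)]$ does not depend on $t\in[0,s]$. Hence $\Phi(s)=\psi_0h(0)$, that is,
\begin{equation}\label{EqSolution}
\varphi(\kappa\nu,s)=[G(s)1](\nu),\qquad G'=G\,\M_s|_{\Pol_j},\quad G(0)=I .
\end{equation}
This is a finite linear system. For $\Omega=0$ its solution is $G(s)=\exp(s\M_0|_{\Pol_j})$, and for $d=2$ the dimension of $\Pol_j$ is $2j+1$.

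\medskip\noindent{\bf (i) implies (iv).} By (\ref{EqSolution}), $\varphi(R_0^Tk,s)$ is a polynomial of degree at most $j$ in the entries of $R_0$. We take for $\mathcal S(\pi)$ the moments of $\pi$ up to order $j$.

\medskip\noindent{\bf (i) implies (ii).} All the $g_m$ lie in $\Pol_j$ and have coefficients in the integral domain $\Oo[\kappa]$. So there is a nontrivial finite relation $\sum_mb_m(s,\kappa)g_m=0$ with $b_m\in\Oo[\kappa]$. By (\ref{EqDer}),
\[
\sum_mb_m(s,\kappa)\,\partial_s^m\varphi(\kappa\nu,s)=0\qquad\mbox{for all real $\kappa$ and all $\nu$.}
\]
Changing $(\kappa,\nu)$ into $(-\kappa,-\nu)$ shows that the even and the odd parts of the $b_m$ in $\kappa$ satisfy this relation separately. One of them is nontrivial. After a division by $\kappa$ if necessary, its coefficients are polynomials in $\kappa^2=|k|^2$. The inverse Fourier transform gives (ii).

\medskip\noindent{\bf (ii) implies (iii).} The Fourier transform of the equation is a linear differential equation for $\varphi(k,\cdot)$ with coefficients in $\Oo$. It is nontrivial for all $k$ outside the zero set of a nonzero polynomial.

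\subsection{Exclusion of all the other cases}

We use two lemmas, proved in appendices \ref{AppCont} and \ref{AppRange}. The first says that a closed form cannot stop at the imaginary axis.

\begin{lemma}\label{LemCont}
(a) Let $f$ be holomorphic in $\D_+$, with all its derivatives continuous on $\D_+\cup\D_0$. If $f$ has a closed form, it extends holomorphically to a neighborhood of some point of $\D_0$.

(b) If (iii) holds, then for some $\kappa>0$ the function $\Phi$ extends holomorphically, with values in $L^2$, to a disc centered at a point of $\D_0$.
\end{lemma}

The second restricts the cases in which the diffusion can be run backwards from $\psi_s$. A vector $\zeta\in\mathbb C^d$ is called \emph{null} if $\zeta\cdot\zeta=0$. The nonzero null vectors are the positive multiples of $e+ie'$, with $e,e'$ real and orthonormal.

\begin{lemma}\label{LemRange}
Let $\kappa\in\mathbb C\setminus\{0\}$ and $s\in\D_-$. Suppose that $\psi_s=U(s,0)f$ for some $f\in L^2$. Then $\Sigma$ is scalar. If $a=0$, then $c(s)=0$. If $\zeta$ is null and $a\cdot\zeta\neq0$, then $c(s)\cdot\zeta/(Ka\cdot\zeta)$ is a nonnegative integer.
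\end{lemma}

\noindent{\bf (iii) implies (i).} Take $\kappa$ and a disc $\mathbb B\subset\D$ as in lemma \ref{LemCont}(b). The function $s\mapsto U(s,0)\Phi(s)-\psi_s$ is holomorphic in $\mathbb B\cap\D_-$ and continuous up to $\mathbb B\cap\D_0$. It vanishes on this segment, by lemma \ref{LemU}(b). By the reflection principle it vanishes identically. So lemma \ref{LemRange} applies at every $s\in\mathbb B\cap\D_-$, and $\Sigma$ is scalar.

If $a=0$, then $c$ vanishes on an open set, hence everywhere, and (i) holds with $j=0$.

If $a\ne0$, let $e=a/|a|$ and let $e'$ be any unit vector orthogonal to $e$. The holomorphic function $c(s)\cdot(e+ie')/(K|a|)$ takes nonnegative integer values on an open set, so it is constant. For real $s$, its imaginary part gives $c(s)\cdot e'=0$ and its real part gives $c(s)\cdot e=jK|a|$, for an integer $j\ge0$. Since $e'$ is arbitrary, $c=jKa$. This is (i).

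\medskip\noindent{\bf (iv) implies (iii).} Fix $\kappa>0$, and let $\mathcal F$ be the span of the functions $\nu\mapsto\varphi(\kappa\nu,s)$ for real $s\ge0$ in $\D$. We claim that $\dim\mathcal F\le N+1$. Otherwise there are $N+2$ points $\nu_i$ whose evaluations are linearly independent on $\mathcal F$. Choose rotations with $R_i^Te_1=\nu_i$. Distinct probability measures on $\{R_i\}$ then give, for some $s$, distinct characteristic functions at $k=\kappa e_1$. So $\mathcal S$ maps a simplex of dimension $N+1$ continuously and injectively into $\mathbb R^N$, which is impossible by invariance of domain.

By analytic continuation and continuity, $\Phi^{(m)}(s)\in\psi_0\mathcal F$ for all $m$ and all $s\in\D_0$. For such $s$, equation (\ref{EqDer}) and lemma \ref{LemU}(b) give $\psi_sg_m(s)=U(s,0)\Phi^{(m)}(s)$. Hence the polynomials $g_0(s),\dots,g_{N+1}(s)$ are linearly dependent. The maximal minors of their coefficient matrix are holomorphic and vanish on $\D_0$, so they vanish identically. This gives a nontrivial relation $\sum_mb_m(s)g_m(s)=0$ with $b_m\in\Oo$. By (\ref{EqDer}), $\varphi(\kappa\nu,\cdot)$ has a closed form for every $\nu$. Since $\kappa$ was arbitrary, (iii) holds.

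\medskip\noindent The proof of theorem \ref{ThmMain} is complete. \hfill$\square$

\section{Diffusivity and localization}\label{SecAppl}

\subsection{Explicit distributions for straight motion}

Assume (\ref{EqCondition}) with $\Omega=0$. For $j=0$ the marker has no drift and an isotropic noise, so by L\'evy's characterization it is a Brownian motion. Thus a unicycle with $K_rK_\theta=4$, commanded straight ahead, carries a point whose track shows no trace of the propulsion.

For $j=1$ the functions $1$ and $a\cdot u$ span an invariant plane. Indeed, with $\M'\equiv\M_0+\sigma\kappa^2/2$ and $\lambda\equiv(d-1)K/4$, equation (\ref{EqM}) gives
\[
\M'1=i\kappa K\,a\cdot u,\qquad \M'(a\cdot u)=-2\lambda\,a\cdot u+i\kappa K|a|^2 .
\]
With $z\equiv\sqrt{K^2|a|^2|k|^2-\lambda^2}$, equation (\ref{EqSolution}) becomes
\begin{equation}\label{EqJ1}
\varphi(k,s)=e^{-\sigma|k|^2s/2-\lambda s}\left[\cos zs+(\lambda+iK\,a\cdot k)\,\frac{\sin zs}{z}\right].
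\end{equation}
For the unicycle this is the case $K_rK_\theta=4/9$, where $\sigma=K_r$ and $K|a|=2/3$. The function $e^{-\lambda s}\sin(zs)/z$ is the Fourier transform of the planar telegraph kernel
\[
\mathcal T(y;s)=\frac{3\,e^{-K_\theta s/4}}{4\pi}\;\frac{\cosh(3K_\theta\varrho/8)}{\varrho}\;\mathbf 1_{|y|<2s/3},\qquad \varrho=\sqrt{4s^2/9-|y|^2}.
\]
So the density of the marker is the convolution of the Gaussian $\mathcal N(0,K_rsI)$ with the distribution $\big(\partial_s+\frac{K_\theta}2-\frac23\partial_{y_1}\big)\mathcal T$.

The diffusivity gives a check for every $j$. Under (\ref{EqQuantized}), set $\ell\equiv|a|$ and $\chi\equiv\left<Y\cdot Re_1\right>$. It\^o's formula gives $\chi'=(j+1)K\ell-K\chi/2$ and $\left<|Y|^2\right>'=2K_r+2jK\ell\chi$. Therefore
\[
\left<|Y(s)|^2\right>=2K_rs+8j(j+1)\,\ell^2\Big(\frac{K_\theta s}{2}-1+e^{-K_\theta s/2}\Big).
\]
The slope for large $s$ is $K_r+(2j+1)^2K_r=K_r+4/K_\theta$. This equals the slope of the mean square distance of the axle found in \cite{Mar15}, as it must, since the two points stay at a fixed distance.

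\subsection{Exact localization for arbitrary time-dependent angular speed}

Consider a planar vehicle satisfying (\ref{EqCondition}), with $a=\ell e_1$, $\ell>0$ and $\Omega=\mu J$. In this subsection $\mu(s)$ may be any bounded measurable function. The unicycle corresponds to $\mu\equiv0$. In complex notation, the position $Z$ of the marker satisfies
\[
dZ=e^{i\theta}\big[jK\ell\,ds+dW+i\ell K^{1/2}dw^\theta\big].
\]
Its noise has covariance $\sigma I$, and $dZ\,d\theta=iK\ell e^{i\theta}ds$. Let $p(Z,\theta;s)$ be the joint law and let $p_m\equiv\int e^{im\theta}p\,d\theta$. We apply It\^o's formula to $e^{im\theta}$ times a test function of $Z$. We obtain
\begin{equation}\label{EqClosure}
\partial_sp_m=\Big(2\sigma\,\partial\bar\partial-\frac K2m^2+im\mu\Big)p_m-K\ell\big[(j-m)\,\partial p_{m+1}+(j+m)\,\bar\partial p_{m-1}\big],
\end{equation}
where $\partial=\partial/\partial Z$ and $\bar\partial=\partial/\partial\bar Z$. The equations with $|m|\le j$ form a closed system, with no truncation.

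This closure survives measurements. Suppose that a sensor has a likelihood $\mathcal L(Z)$ that depends only on the position of the marker, such as a satellite receiver or a range sensor placed there. Bayes' rule replaces $p_m$ by $\mathcal Lp_m/\int\mathcal Lp_0$. Hence, for any sequence of such measurements, the $2j+1$ planar fields $p_m$ give the exact posterior distribution of the marker.

If the position of the marker is measured exactly at discrete values of $s$, the fields reduce to numbers. Let $\pi_m$ be the conditional mean of $e^{im\theta}$ just after a fix. Let $\mathcal G_{mm'}$, with $|m|,|m'|\le j$, be the fundamental solution of (\ref{EqClosure}) from this fix to the next. It is a smooth function, because $\sigma\ge K\ell^2>0$. If the next observed displacement is $y$, then
\begin{equation}\label{EqFilter}
\pi_m~\longleftarrow~\frac{\sum_{|m'|\le j}\mathcal G_{mm'}(y)\,\pi_{m'}}{\sum_{|m'|\le j}\mathcal G_{0m'}(y)\,\pi_{m'}},\qquad |m|\le j .
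\end{equation}
The denominator is the predictive density of $y$, so it is almost surely positive. Since $\pi_0=1$ and $\pi_{-m}=\overline{\pi_m}$, this is an exact filter of real dimension $2j$, valid for every prior on the heading. For $j\ge1$ it contains $\pi_1$, the optimal mean-square estimate of the heading vector.

Conversely, let the speeds be analytic and let (\ref{EqCondition}) fail. By theorem \ref{ThmMain}(iv), no filter can store an arbitrary heading prior continuously in finitely many numbers and still predict the marker exactly.

\subsection{Distance from the starting point}

The diffusivity is studied in \cite{Mar15} through the distance $D(s)=|r(s)|$. Its law is encoded by the radial characteristic function
\[
F(\kappa,s)\equiv\int_{\Sp}\varphi(\kappa\nu,s)\,d\nu\qquad(a=0).
\]
This is the intermediate scattering function of an active particle, and the transform of the end-to-end distribution of a polymer. An average over directions could be simpler than $\varphi$ itself. For straight motion with axial symmetry we show that it is not.

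\begin{theorem}\label{ThmRadial}
Let $K>0$, $\Omega=0$, $v=v_0e_1$ and $Q=q_0I+q_1e_1e_1^T$, with constants $(v_0,q_1)\neq(0,0)$. Then $F(\kappa,\cdot)$ has no closed form for almost every $\kappa>0$. This applies to the straight unicycle, and to the Kratky--Porod chain in any dimension $d\ge2$.
\end{theorem}

\begin{proof}
We have $F(\kappa,s)=\int_{\Sp}U(0,s)1\,d\nu$, which is entire in $\kappa$. Suppose that the statement is false. We use lemma \ref{LemCont}(a) and the selection argument at the start of the proof of lemma \ref{LemCont}(b). They give a compact set $E\subset(0,\infty)$ of positive measure, and a disc with center $s_0\in\D_0$ and radius $\delta$, to which the functions $F(\kappa,\cdot)$, $\kappa\in E$, extend with a common bound.

Fix $0<\varepsilon<\delta/2$, and let $F_m(\kappa)$ be the Taylor coefficients at $s_0+\varepsilon$. They are entire functions. They are bounded by $C(2/\delta)^m$ on $E$, and by $C\varepsilon^{-m}$ on an open disc containing $E$ and $-i$. Let $\eta>0$ be the harmonic measure of $E$ at $-i$, in this disc with $E$ removed. By the two-constants theorem, the Taylor series of $F(-i,\cdot)$ has radius at least $\varepsilon^{1-\eta}(\delta/2)^\eta>\varepsilon$. So $F(-i,\cdot)$ is holomorphic at $s_0$.

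For $\kappa=-i$ the potential $V$ is real, and $A+V$ is self-adjoint on the functions that depend only on $u\cdot e_1$. On this space the eigenvalues of $A$ are simple. By the min-max principle, the eigenvalues $-E_n$ of $A+V$ satisfy $E_n=\frac K2n(n+d-2)+O(1)$. Write $1=\sum\gamma_n\phi_n$ in orthonormal eigenfunctions. Then
\[
F(-i,s)=\sum_n|\gamma_n|^2e^{-E_ns}\qquad(\Re s\ge0).
\]
The Fabry gap theorem for Dirichlet series \cite{Lev40} states that, if $E_{n+1}-E_n\to\infty$ and the abscissa of convergence is finite, then every point of the line of convergence is singular. Hence the abscissa is negative, possibly $-\infty$. For a small $t>0$ the function $f=\sum\gamma_ne^{tE_n}\phi_n$ is then in $L^2$, and $U(-t,0)f=1=\psi_{-t}$. Lemma \ref{LemRange} gives $q_1=0$ and $v_0=0$, a contradiction.
\end{proof}

\section{Conclusion}\label{SecConclusion}

For analytic speeds, we determined all the cases in which a point of a Brownian vehicle (\ref{EqBody}) has a characteristic function in closed form. There is no intermediate situation. Either the function is computed by the finite linear system (\ref{EqSolution}), or it satisfies no algebraic differential equation for almost every wave vector. The same condition decides whether the initial orientation can be summarized by finitely many continuous statistics. For the unicycle of \cite{Mar15}, the moment series of the axle position can never be summed in this sense, while a point ahead of the axle is solvable under (\ref{EqQuantized}).

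The negative results concern the characteristic function and the linear equations in theorem \ref{ThmMain}(ii). They do not exclude infinite series, or a non-holonomic formula for the density in real space. They also rely on analytic speeds and on isotropic rotational noise. The latter is automatic in the plane, but it leaves out models such as a steerable needle with noise only in its twist.

\appendix

\section{Computation of $U(t,s)$ for complex curve lengths}\label{AppU}

We prove lemma \ref{LemU}. Multiplication by a polynomial of degree $q$ changes the degree of a spherical harmonic by at most $q$. It is therefore bounded on each $X_\rho$. So $V_s$, $\tilde a(s)\cdot u$ and the exponentials $\psi_s^{\pm1}$ are bounded operators on $X_\rho$, holomorphic in $s$ and in $\kappa$.

For real $t\le s$, we expand the exponential in the definition of $U$ and we use the Markov property. With $z=s-t$ and $t_i=t+x_iz$, this gives
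\[
U(t,s)=\sum_{N\ge0}z^N\int_{0<x_1<\dots<x_N<1}e^{x_1zA}\,V_{t_1}\,e^{(x_2-x_1)zA}\cdots V_{t_N}\,e^{(1-x_N)zA}\,dx .
\]
We take this series as the definition for complex $t,s\in\D$ with $\Re z\ge0$. On $X_\rho$ the operators $e^{zA}$ are contractions, strongly continuous for $\Re z\ge0$ and holomorphic for $\Re z>0$. The term of order $N$ has norm at most $C^N/N!$. This proves the boundedness, the continuity and the holomorphy.

For real arguments, the identities in (a) are the backward and forward Feynman--Kac equations, and the Markov property gives $U(t,t')U(t',s)=U(t,s)$. By the identity theorem, these relations hold on the convex sets $\{\Re t<\Re s\}$ and $\{\Re t<\Re t'<\Re s\}$, respectively. For $s\in\D_0$ we apply the last one to $(s-\varepsilon,0,s+\varepsilon)$ and let $\varepsilon\downarrow0$. Since $U(s,s)$ is the identity, we obtain (b). \hfill$\square$

\section{Continuation across the imaginary axis}\label{AppCont}

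\noindent{\bf Proof of lemma \ref{LemCont}(a).} We shrink $\D$ so that the coefficients in (\ref{EqADE}) are holomorphic in $\D$. The equation then holds in all of $\D_+$. Among the nonzero polynomials with such coefficients that annihilate $f$, choose $P$ of least order $n$, and then of least degree in $y_n$.

By minimality, $\partial P/\partial y_n$ evaluated along $f$ is not identically zero in $\D_+$. This function is continuous up to $\D_0$. By the reflection principle, it is nonzero at some $s_0\in\D_0$. Near the point $(s_0,f(s_0),\dots,f^{(n)}(s_0))$, the implicit function theorem turns $P=0$ into
\[
y_n=H(s,y_0,\dots,y_{n-1}),
\]
with $H$ holomorphic. This differential equation has a holomorphic solution near $s_0$ with the same initial data as $f$ (for $n=0$, the function $H$ itself). By uniqueness, the solution agrees with $f$ on a short horizontal segment issuing from $s_0$. Hence it extends $f$. \hfill$\square$

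\medskip\noindent{\bf Proof of lemma \ref{LemCont}(b).} Consider the countably many pairs $(\mathbb B,M)$, where $M$ is an integer and $\mathbb B\subset\D$ is a disc with rational radius and center in $i\mathbb Q$. For each pair, consider the set of $k$ such that $\varphi(k,\cdot)$ extends holomorphically to $\mathbb B$ with modulus at most $M$. This set is closed, by Montel's theorem. By (iii) and part (a), one of these sets has positive measure. Let $s_0$ and $\delta$ be the center and the radius of its disc. By Fubini's theorem, there are $\kappa>0$ and a set $E\subset\Sp$ of positive measure such that the extension exists, with bound $M$, for all $k\in\kappa E$.

There is a constant $L\ge1$ such that
\begin{equation}\label{EqRemez}
\sup_{\Sp}|g|\le L^m\sup_E|g|\qquad(g\in\Pol_m,~m\ge0).
\end{equation}
Indeed, the Remez inequality of Brudnyi and Ganzburg \cite{Bru73} states that, for a convex body $\mathcal K\subset\mathbb R^q$, a measurable subset $E'$ and a polynomial $P$, we have $\sup_{\mathcal K}|P|\le(4q|\mathcal K|/|E'|)^{\deg P}\sup_{E'}|P|$. In stereographic coordinates $\xi\in\mathbb R^{d-1}$, the function $(1+|\xi|^2)^mg$ is a polynomial of degree at most $2m$. We apply the inequality on a large ball, in the two charts with opposite poles, and we obtain (\ref{EqRemez}).

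Set $\rho=4L$ and $\varepsilon=\delta/(4L)$. Let $\Phi_m$ be the Taylor coefficients of $\Phi$ at $s_0+\varepsilon$. The function $\Phi$ is bounded in $X_\rho$ on $\D_+$, and $|\psi_0|=1$ on $\Sp$. So Cauchy's estimates give
\[
\|\Phi_m\|_\rho\le C\varepsilon^{-m},\qquad \sup_E|\Phi_m|\le M(2/\delta)^m .
\]
We split $\Phi_m$ into its projection onto $\Pol_m$ and a remainder. By (\ref{EqSup}), the remainder is at most $C(2/\rho)^m\varepsilon^{-m}$ everywhere on $\Sp$. Applying (\ref{EqRemez}) to the projection, we find
\[
\sup_{\Sp}|\Phi_m|\le M\Big(\frac{2L}{\delta}\Big)^m+C\Big(\frac{2L}{\rho\varepsilon}\Big)^m=(M+C)(2\varepsilon)^{-m}.
\]
So the Taylor series converges in $L^2$ with radius at least $2\varepsilon$. It extends $\Phi$ to the disc $|s-s_0|<\varepsilon$. \hfill$\square$

\section{The range of $U(s,0)$}\label{AppRange}

We prove lemma \ref{LemRange}. We first show that the harmonics of a solution decay factorially. We then compare this decay with the top harmonics of its derivatives, which can be computed exactly. The constants $C$ may change from line to line, and they do not depend on $n$ or $m$.

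\medskip\noindent{\bf Step 1: factorial decay.} Let $\tau=1$, or let $\tau=2$ if $Q$ is scalar. We claim that, for $t$ in a compact subset of $\D_-$,
\begin{equation}\label{EqDecay}
\|\Pi_nU(t,0)f\|\le\frac{C^{n+1}}{(n!)^\tau}\,\|f\|\qquad(f\in L^2).
\end{equation}
By density we may assume $f\in X_\infty$. For $0\le x\le1$, let $y_n(x)=\|\Pi_nU(xt,0)f\|$. On $\Sp$ the potential $V$ has degree at most $2/\tau$. So lemma \ref{LemU}(a) gives constants $b,b'>0$, uniform on the compact set, such that
\[
\tfrac12(y_n^2)'\le-bn^2y_n^2+b'\sum_{|n'-n|\le2/\tau}y_ny_{n'} .
\]
Fix $0<\epsilon\le1$ with $10b'\epsilon<b$. For an integer $N$, define
\[
\Lambda_n=\prod_{l=1}^{\min(n,N)}(1+\epsilon l^\tau),\qquad z_n(x)=\Lambda_n^x\,y_n(x).
\]
We have $\log\Lambda_n\le n\log(1+n^2)$. For $|n-n'|\le2/\tau$ we also have $(\Lambda_n/\Lambda_{n'})^x\le2+2\epsilon(\min(n,n')+2)^2$. Using $2z_nz_{n'}\le z_n^2+z_{n'}^2$, we obtain
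\[
\frac12\frac{d}{dx}\sum_nz_n^2\le\sum_n\big[n\log(1+n^2)-bn^2+10b'+10b'\epsilon(n+2)^2\big]z_n^2 .
\]
The sums converge uniformly, because $\Lambda_n$ is bounded and $f\in X_\infty$. The bracket is bounded above, independently of $n$ and $N$. Gronwall's inequality gives $\Lambda_ny_n(1)\le C\|f\|$. Taking $N\ge n$, we have $\Lambda_n\ge\epsilon^n(n!)^\tau$, and (\ref{EqDecay}) follows.

\medskip\noindent{\bf Step 2: the solution through $\psi_s$.} Let $f$ and $s$ be as in the lemma. For $t$ in a small closed disc around $s$, set $h(t)=\psi_t^{-1}U(t,0)f$. By (\ref{EqDecay}), $h$ is holomorphic with values in every $X_\rho$, and the first equation in lemma \ref{LemU}(a) extends to $f\in L^2$. Hence
\begin{equation}\label{EqH}
h'=-\M_th,\qquad h(s)=1 .
\end{equation}
The term of order $q$ in the series of $\psi_t^{-1}$ has norm at most $C^q/q!$ on $L^2$, and it raises the degree by at most $q$. Therefore
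\[
\|\Pi_nh(t)\|\le\sum_{q+n'\ge n}\frac{C^{q+n'+1}}{q!\,n'!}=\sum_{N\ge n}\frac{C(2C)^N}{N!}\le\frac{C_1^{n+1}}{n!}.
\]
If $a=0$ and $Q$ is scalar, then $\psi_t=1$, and by (\ref{EqDecay}) we may replace $n!$ by $(n!)^2$. From now on $\tau=2$ in this case, and $\tau=1$ otherwise.

Fix a nonzero null vector $\zeta$. The vector $\tilde\zeta=\overline R(s)\zeta$ is also null. For $g\in L^2$, we regard $\Pi_ng$ as a homogeneous harmonic polynomial, and we denote by $T_ng$ its value at $\tilde\zeta$. We use two properties of $T_n$.
\begin{itemize}
\item If $g$ is the restriction of a polynomial of degree at most $n$, then $T_ng$ is the value at $\tilde\zeta$ of its homogeneous part of degree $n$. Indeed, this part differs from $\Pi_ng$ by a multiple of $u\cdot u$.
\item $|T_ng|\le C^{n+1}\|\Pi_ng\|$. Indeed, the value of $\Pi_ng$ at $e+ie'$ is $2^n$ times a Fourier coefficient of its restriction to the great circle through $e$ and $e'$, and (\ref{EqSup}) applies.
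\end{itemize}
Cauchy's estimate for the holomorphic function $T_nh(t)$ now gives
\begin{equation}\label{EqCauchy}
|T_nh^{(m)}(s)|\le C^{n+m+1}\frac{m!}{(n!)^\tau}.
\end{equation}

\medskip\noindent{\bf Step 3: the top harmonics.} Differentiating (\ref{EqH}), we have
\[
h^{(m+1)}(s)=-\M_sh^{(m)}(s)-\sum_{l=1}^m\binom ml\M_s^{(l)}h^{(m-l)}(s).
\]
By induction $h^{(m)}(s)\in\Pol_{2m}$, and the sum over $l$ does not contribute to the degree $2m+2$. We have $\tilde\zeta\cdot\tilde\Sigma(s)\tilde\zeta=\zeta\cdot\Sigma\zeta$. So (\ref{EqTop2}) gives
\[
T_{2m}h^{(m)}(s)=\Big(\frac{\kappa^2}{2}\,\zeta\cdot\Sigma\zeta\Big)^m .
\]
By (\ref{EqCauchy}), the left-hand side is at most $C^{3m+1}m!/(2m)!$, which decays faster than any exponential. Hence $\zeta\cdot\Sigma\zeta=0$ for every null $\zeta$. With $\zeta=e+ie'$, this says that $e\cdot\Sigma e=e'\cdot\Sigma e'$ and $e\cdot\Sigma e'=0$ for all orthonormal pairs. So $\Sigma$ is scalar.

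The same induction now gives $h^{(m)}(s)\in\Pol_m$. By (\ref{EqTop1}) and (\ref{EqCauchy}),
\[
|T_mh^{(m)}(s)|=|\kappa|^m\prod_{l=0}^{m-1}\big|c(s)\cdot\zeta-lK\,a\cdot\zeta\big|\le C^{2m+1}(m!)^{1-\tau}.
\]
Suppose that $a\cdot\zeta\ne0$. If no factor vanished, the product would grow faster than any exponential. So $c(s)\cdot\zeta=lK\,a\cdot\zeta$ for an integer $l\ge0$.

Suppose finally that $a=0$. Then $Q=\Sigma$ is scalar, so $\tau=2$ and $|\kappa\,c(s)\cdot\zeta|^m\le C^{2m+1}/m!$. Hence $c(s)\cdot\zeta=0$. The null vectors span $\mathbb C^d$, so $c(s)=0$. \hfill$\square$

\end{document}
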